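\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cip}{\overset{P}{\longrightarrow}}
\newcommand{\by}{\mathbf y}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Method G Revisited: An Elementary Error Analysis for Distributed Generalized Fiducial Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a data set is spread over several computers, its generalized fiducial distribution can be approximated by sampling on one block and reweighting with the likelihood of the other blocks. The main theorem of Lai, Hannig and Lee (2018) states that the error is of smaller order than $n^{-1/2}$ once the number of draws outgrows the sample size $n$. We give a short proof that uses neither a Markov chain central limit theorem nor a Bernstein--von Mises theorem. It rests on a normalization inequality, one Taylor expansion and the exchangeability of the data. The original statement leaves out three conditions on which its proof relies. We make them explicit and show by example that the theorem is false if any one of them is dropped. The original moment condition on the weights is not needed, and the error is controlled in conditional mean by a bound that does not depend on the assertion.

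\medskip
Keywords: divide and conquer, exchangeability, generalized fiducial inference, importance sampling
\end{abstract}

\section{Introduction}

Data are often stored in blocks that cannot be pooled, either because they are too large or because their owners will not share them. Inference must then be assembled from computations on the separate blocks, and one would like to know how much accuracy this costs.

Frequentist methods for this task include the scalable bootstrap of \citet{Kleiner} and the split-and-conquer estimator of \citet{ChenXie}. On the Bayesian side, \citet{Neiswanger} multiply estimates of the block posteriors, while \citet{Nemeth} and \citet{Box} use importance weights. For generalized fiducial inference, \citet{LHL}, hereafter LHL, take $T$ Markov chain draws from the fiducial distribution of one block and weight them by the likelihood of the remaining data. These weights omit a ratio of Jacobians, so the estimator is biased. The main theorem of LHL, their Proposition~4, says that the total error is nevertheless $o_p(n^{-1/2})$ when $n/T\to0$. All our references are to the arXiv version of that paper, which contains the only proof known to us.

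That proof introduces a second estimator with exact weights and appeals to a Markov chain central limit theorem for it. It then compares the numerators and denominators of the two estimators. For this comparison the fiducial density is replaced by its normal limit, which calls for a fiducial Bernstein--von Mises theorem \citep{Hannig2009,Sonderegger,Borgert}.

Our proof needs neither the second estimator nor the two limit theorems. It has three steps. A normalization inequality bounds both the Monte Carlo error and the bias. A Taylor expansion puts a Gaussian envelope over the weights, so that the weights are bounded and the biased target has light tails. Finally, averaging over permutations of the data carries the tail bound from the biased target to the true one.

Read literally, the statement of LHL is false, so a word on what is proved is in order. Their argument tacitly requires that the chains do not deteriorate as $n$ grows, that each block holds a positive fraction of the data, and that the Jacobian ratio is asymptotically flat near the true parameter. We state these requirements as (F1)--(F3) and prove the whole conclusion under them, for both kinds of chain and both forms of Jacobian that LHL allow. For each of the three we give an example in which all other assumptions hold and the conclusion fails.

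The ingredients are classical. The first step is the usual treatment of self-normalized importance sampling; see \citet[Theorem~2.1]{Agapiou} for independent draws. The Taylor bound is textbook likelihood theory \citep{LC}. Using one part of the likelihood to absorb the Jacobian and another to control the tails is related to the likelihood splitting of \citet{Borgert}, and the permutation identity is a basic property of $U$-statistics \citep{Hoeffding}. We have not seen this identity used to transfer a tail bound, and the examples also appear to be new.

Section~\ref{sec:background} recalls the fiducial distribution. Section~\ref{sec:massive} states the three steps and the main result, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclude} concludes. The standing assumptions and the proofs are in the appendix.

\section{Background on Generalized Fiducial Inference}
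\label{sec:background}

Let $\by=(y_1,\dots,y_n)$ be an i.i.d.\ sample from $f(\cdot\,;\theta_0)$, where $\theta_0$ is an interior point of $\Theta\subset\mathbb R^p$. The model is generated by an equation $Y_i=G(\theta,U_i)$ with pivots $U_i$. The generalized fiducial distribution \citep{Review} is the probability measure
\[
R(d\theta)\propto f(\by;\theta)\,J(\by,\theta)\,d\theta .
\]
We write $R(g)=\int g\,dR$, and likewise for other measures.

The Jacobian $J$ is computed from the $n\times p$ matrix $N$ whose $i$th row is $\nabla_\theta G(\theta,u)$ at $u=G^{-1}(y_i,\theta)$. Its two canonical forms are the sum of the absolute $p\times p$ minors of $N$, and $(\det N^\top N)^{1/2}$. By the Cauchy--Binet formula both can be written as
\begin{equation}\label{eq:J}
J(\by,\theta)^q=\sum_{S\subset\{1,\dots,n\},\ |S|=p}J_0(\by_S,\theta),
\qquad J_0(\by_S,\theta)=|\det N_S|^q ,
\end{equation}
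with $q=1$ and $q=2$ respectively. Here $N_S$ consists of the rows indexed by $S$. In particular, $R$ does not depend on the order of the observations.

\section{The Distributed Data Problem}
\label{sec:massive}

Partition $\{1,\dots,n\}$, without reference to the data, into a fixed number $K$ of sets $I_k$ of sizes $n_k$. Let $\by_k$ be the $k$th block of data and $\pi_k$ its fiducial distribution. Fix $k$ and put
\[
\rho(\theta)=\frac{J(\by_k,\theta)}{J(\by,\theta)},\qquad
\rho_0=\rho(\theta_0),\qquad
\kappa_n=\binom{n_k}{p}\Big/\binom np .
\]
As in LHL, the fiducial distributions and this ratio are taken to be well defined. By \eqref{eq:J}, $\rho^q\le1$, and the average of $\rho(\theta)^q$ over the $n!$ orderings of the data is $\kappa_n$. Since $\rho\ge\rho^q$,
\begin{equation}\label{eq:perm}
0\le\rho(\theta)\le1,\quad\text{and the average of $\rho(\theta)$ over all orderings is at least $\kappa_n$.}
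\end{equation}

The regularity conditions (A1)--(A6), (B1), (B2) and (C2) of LHL are in force throughout. They are listed in the appendix together with their (D1), (E1) and (E2). The symbols $\cip$, $O_p$ and $o_p$ refer to the law of the data.

\subsection{Importance Sampling}

Worker $k$ runs a stationary Markov chain $\theta_{k,0},\dots,\theta_{k,T}$ with marginal $\pi_k$. For a measurable assertion $A\subset\Theta$, LHL estimate $R(A)$ by
\[
\tilde R_k(A)=\frac{\sum_{t=0}^T1\{\theta_{k,t}\in A\}\,\tilde w_k(\theta_{k,t})}{\sum_{t=0}^T\tilde w_k(\theta_{k,t})},
\qquad \tilde w_k(\theta)=\prod_{j\ne k}f(\by_j;\theta).
\]
Let $v=\tilde w_k/\pi_k(\tilde w_k)$ be the normalized weight. Since $\tilde w_k(\theta)\,\pi_k(d\theta)$ is proportional to $f(\by;\theta)J(\by_k,\theta)\,d\theta$, the estimator targets the probability measure $R_k^*$ given by
\begin{equation}\label{eq:target}
R_k^*(g)=\pi_k(vg)=R(\rho g)/R(\rho).
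\end{equation}

Assumption (D1) says that the chain is either reversible and geometrically ergodic, or uniformly ergodic. Its constants determine a finite number $\tau$, defined in \eqref{eq:tau}, which bounds the summed autocovariances. Our first proposition holds for each fixed data set.

\begin{prop}\label{prop:1}
Assume (D1) and $\rho_0>0$, and let $V=\sup_\theta v(\theta)$. For every $A$ and $T\ge1$,
\[
E\bigl[\,|\tilde R_k(A)-R_k^*(A)|\bigm|\by\bigr]\le2V\sqrt{\tau/T},
\qquad
|R_k^*(A)-R(A)|\le\frac{2R(|\rho-\rho_0|)}{\rho_0}.
\]
\end{prop}

If $K=1$ then $v=\rho=1$, and this already gives Proposition~\ref{prop:4} below. From now on $K\ge2$.

\subsection{Conditions for Growing Samples}

To let $n$ grow we need the three conditions mentioned in the introduction.
\begin{enumerate}
\item[(F1)] $\tau=O_p(1)$.
\item[(F2)] There is $\alpha>0$ such that $n_j\ge\alpha n$ for $j=1,\dots,K$.
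\item[(F3)] For every $m>0$,
\[
\omega_n(m):=\sup_{|\theta-\theta_0|\le m/\sqrt n}\sqrt n\,|\rho(\theta)-\rho_0|\cip0 .
\]
\end{enumerate}

Each corresponds to a step in LHL. Their proof of Proposition~4 uses a central limit theorem for fixed data as a bound that persists when $n\to\infty$. Condition (F1) supplies the missing uniformity in (D1). The same proof divides by the Jacobian ratio at the maximum likelihood estimate $\hat\theta_n$. This ratio is asymptotic to $\kappa_n^{1/q}$, so keeping it away from zero for every worker amounts to (F2).

Their proof of Proposition~3 asserts that $\nabla\rho$ tends to zero at the mean value point between $\hat\theta_n$ and $\hat\theta_n+t/\sqrt n$. This assertion implies (F3). Indeed, it gives $\sqrt n\{\rho(\hat\theta_n+t/\sqrt n)-\rho(\hat\theta_n)\}\cip0$ for each $t$. By (E1) these functions of $t$ have Lipschitz constant $O_p(1)$, so the convergence is uniform on bounded sets, and (F3) follows because $\hat\theta_n-\theta_0=O_p(n^{-1/2})$.

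\subsection{Bounding the Weights and the Bias}

For a small constant $\delta>0$, chosen in the proof of the next proposition, let
\[
\Delta(\theta)=\sqrt n\,\min(|\theta-\theta_0|,\delta).
\]

\begin{prop}\label{prop:2}
Assume (E2) and (F2). There are a constant $c>0$ and random variables $W=O_p(1)$ such that, with probability tending to one,
\[
v(\theta)\le W e^{-c\Delta(\theta)^2}\qquad\text{for all }\theta\in\Theta .
\]
\end{prop}

Thus $V=O_p(1)$, which controls the first bound in Proposition~\ref{prop:1}. The same envelope, combined with \eqref{eq:perm}, controls the second.

\begin{prop}\label{prop:3}
Assume (E1), (E2), (F2) and (F3). Then $\sqrt n\,R(|\rho-\rho_0|)\cip0$.
\end{prop}

The main result follows from these three propositions.

\begin{prop}[Main theorem]\label{prop:4}
Assume (D1), (E1), (E2) and (F1)--(F3). Then, as $n\to\infty$,
\[
\sup_A E\bigl[\,|\tilde R_k(A)-R(A)|\bigm|\by\bigr]=O_p(T^{-1/2})+o_p(n^{-1/2}).
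\]
In particular, if $n/T\to0$, then for every $A$ and every $\varepsilon>0$,
\begin{equation}\label{eq:main}
P\bigl\{\sqrt n\,|\tilde R_k(A)-R(A)|>\varepsilon\bigm|\by\bigr\}\cip0 .
\end{equation}
\end{prop}

Display \eqref{eq:main} is the conclusion of LHL. By the triangle inequality it also holds for their averaged estimator $K^{-1}\sum_k\tilde R_k(A)$. Without (F1), the proof gives \eqref{eq:main} whenever $n\tau/T\cip0$.

LHL do not justify the assertion behind (F3). The following supplement, which the main proof does not use, shows that a first moment condition is enough.

\begin{prop}\label{prop:5}
Assume (F2). Suppose that $J_0(\by_S,\cdot)$ is almost surely differentiable at $\theta_0$, and that $|J_0(\by_S,\theta)-J_0(\by_S,\theta_0)|\le\Lambda_0(\by_S)|\theta-\theta_0|$ on a fixed neighborhood of $\theta_0$, where $E\Lambda_0<\infty$. Then (F3) holds.
\end{prop}

\section{Examples}
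\label{sec:examples}

This section shows that none of (F1)--(F3) can be dropped. It plays no part in the proof of Proposition~\ref{prop:4}. Each example satisfies every assumption printed in LHL and two of (F1)--(F3), yet \eqref{eq:main} fails. Throughout, $p=q=k=1$, $K=2$, $\theta_0=0$ and $n$ is even. The weights are bounded for each data set, so the moment condition of LHL holds.

\subsection{A Slow Chain}

Let $Y_i=\theta+U_i$ with standard normal $U_i$, and let $A=(-\infty,0]$. Then $J=n$, $\rho$ is constant and $R_1^*=R=N(\bar y,1/n)$. The assumptions on the model, and (F3), are immediate.

Take equal blocks and $T=n^2$. At each step the chain draws afresh from $\pi_1$ with probability $n^{-3}$ and otherwise stays where it is. It is reversible and uniformly ergodic. With probability at least $1-1/n$ it never moves, and then $\tilde R_1(A)\in\{0,1\}$. But $R(A)=\Phi(-\sqrt n\,\bar y)$ is uniform on $(0,1)$, so \eqref{eq:main} fails without (F1).

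\subsection{A Small Block}

Keep the same model and assertion, but take $n_1=1$, independent draws from $\pi_1=N(y_1,1)$, and $T=\lceil n^{5/4}\rceil$. The error $\tilde R_1(A)-R(A)$ is the sample mean of the centered function $\xi=v\,\{1_A-R(A)\}$ divided by the sample mean of $v$.

The normal densities give $|\xi|\le V\le\sqrt n\,e^{(\bar y-y_1)^2}$. With $z=\sqrt n\,\bar y$, the variance $\sigma^2=\pi_1(\xi^2)$ satisfies
\[
\sqrt n\int\phi(t-z)^2\bigl(1\{t\le0\}-\Phi(-z)\bigr)^2dt\le\sigma^2\le V ,
\]
so $\sigma^2$ has exact order $\sqrt n$ in probability. Since $V/T\cip0$, the denominator tends to one. Since $V/(\sigma\sqrt T)\cip0$, the numerator is asymptotically normal by Lindeberg's theorem. Its standard deviation has order $n^{-3/8}$, so \eqref{eq:main} fails without (F2).

\subsection{A Rough Jacobian}

Take $\Theta=[-1,1]$, $A=(0,1]$, equal blocks and independent draws. Let $H$ be smooth, zero on $(-\infty,1]$ and constant on $[2,\infty)$, with $H'>0$ on $(1,2)$. For a small $\eta>0$ put
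\[
\beta(x)=\eta x^4(1-x),\qquad
F(x;\theta)=x+\beta(x)\{\theta+H(\theta/\sqrt x)\},\qquad 0<x<1 .
\]
The density $f_X=\partial_xF$ lies in $[1/2,2]$ and has three bounded derivatives in $\theta$. At $\theta=0$ it is uniform. Let $X_i=F^{-1}(U_i;\theta)$ with uniform $U_i$, and observe $Y_i=\psi(X_i)$, where $\psi'=1/\beta$. Then
\[
J(\by,\theta)=\sum_{i=1}^n j(x_i,\theta),\qquad
j(x,\theta)=\frac{1+x^{-1/2}H'(\theta/\sqrt x)}{f_X(x;\theta)} .
\]

\emph{The assumptions of LHL hold.} Since $\partial_\theta F>0$, the model is identifiable and has positive information. Smoothness and compactness then give (A0)--(A6) and (B1). Condition (C1) holds because its numerator is $O_p(\log n)$. The function $j$ is continuous in $\theta$ and $1/2\le j\le Cx^{-1/2}$, so the uniform law of large numbers gives (C2) with a continuous positive limit $\bar J$, and hence (B2).

It follows that the density of $R$, divided by the posterior density for the prior $\bar J$, tends uniformly to one. For such a prior the posterior density of $\sqrt n(\theta-\hat\theta_n)$ converges in probability, in $L^1((1+|t|)\,dt)$, to the $N(0,I(0)^{-1})$ density \citep[Section~6.8]{LC}. The same is therefore true under $R$, which gives (E2).

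For (E1), let $\mathbb F_n$ be the empirical distribution function of the $x_i$. Since $H''(\theta/\sqrt x)$ vanishes unless $\theta^2/4\le x\le\theta^2$,
\[
|\rho'(\theta)|\le\frac2n\sum_i|\partial_\theta j(x_i,\theta)|
\le C\Bigl\{\frac1n\sum_ix_i^{-1/2}+\sup_{s>0}\frac{\mathbb F_n(s)}s\Bigr\}=O_p(1).
\]
The last step uses the identity $P\{\sup_s\mathbb F_n(s)/s\ge a\}=1/a$ for $a\ge1$ \citep{Daniels}.

\emph{The conclusion fails.} Let $\Gamma(\by)=\Cov_R(1_A,\rho)$. By \eqref{eq:target}, $|R_1^*(A)-R(A)|\ge|\Gamma(\by)|$. Form $\by'$ by exchanging the positions of the smallest and largest observations. It has the same law as $\by$ and the same $R$. With probability at least $1/4$ the smallest observation is in block 1 and the largest is in block 2. On that event the exchange changes $\rho$ by
\[
\frac{j(x_{\min},\theta)-j(x_{\max},\theta)}{J(\by,\theta)}=\gamma(\theta)+O_p(n^{-1}),
\qquad
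\gamma(\theta)=\frac{x_{\min}^{-1/2}H'(\theta/\sqrt{x_{\min}})}{f_X(x_{\min};\theta)\,J(\by,\theta)},
\]
uniformly in $\theta$. As $\gamma$ vanishes off $A$, on the same event
\[
\Gamma(\by)-\Gamma(\by')=R(A^c)\,R(\gamma)+O_p(n^{-1}).
\]
Now $\gamma\ge0$, $nx_{\min}$ has an exponential limit, $\sup_\theta J=O_p(n)$, and $R$ is asymptotically normal on the scale $n^{-1/2}$ with center $O_p(n^{-1/2})$. Hence $\sqrt n\,R(A^c)R(\gamma)$ is bounded away from zero in probability. So $\Gamma(\by)$, and with it the bias, is not $o_p(n^{-1/2})$. The Monte Carlo error is $O_p(T^{-1/2})$ by Propositions~\ref{prop:1} and~\ref{prop:2}. Therefore \eqref{eq:main} fails without (F3), however fast $T$ grows.

\section{Conclusion and discussion}
\label{sec:conclude}

The accuracy of the distributed estimator can be established without any normal approximation. One envelope for the weights controls both sources of error: its height bounds the Monte Carlo error, and its decay, through exchangeability, confines the bias to the region where the Jacobian ratio is flat.

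Like the theorem of LHL, our result concerns a fixed number of workers and the direct implementation in their Algorithm~1. It does not cover the pairwise resampling in their Algorithm~2. Blocks drawn from different populations would also need another argument, since the data are then no longer exchangeable.

\appendix
\section{Technical Details}

\subsection*{Assumptions}

We keep the labels of LHL. Write $L(\theta,y)=\log f(y;\theta)$ and $L_n(\theta)=\sum_iL(\theta,y_i)$.
\begin{description}
\item[(A1)--(A2)] The data are i.i.d., and the support of $f(\cdot\,;\theta)$ does not depend on $\theta$.
\item[(A3)--(A6)] On a ball around $\theta_0$, $L$ has third derivatives in $\theta$, dominated by a function of $y$ that is integrable under $\theta_0$. The score has mean zero, and its covariance $I(\theta)=-E_\theta\nabla^2L$ is positive definite.
\item[(B1)] For each $\delta>0$ there is $\epsilon>0$ such that, with probability tending to one, $L_n(\theta)-L_n(\theta_0)\le-\epsilon n$ whenever $|\theta-\theta_0|\ge\delta$.
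\item[(B2), (C2)] Almost surely $\binom np^{-1}J(\by,\theta)^q\to\bar J(\theta)=EJ_0(\by_S,\theta)$ uniformly on compact sets, and $0<\bar J(\theta_0)<\infty$. LHL print the case $q=1$. We use only the convergence at $\theta_0$.
\item[(D1)] Given $\by$, the chain is stationary with marginal $\pi_k$. For some $\lambda\in[0,1)$ and some finite function $M\ge1$, its kernel satisfies $\sup_B|P_k^t(\theta,B)-\pi_k(B)|\le M(\theta)\lambda^t$. Either (a) the chain is reversible, or (b) $M$ is constant. We put
\begin{equation}\label{eq:tau}
\tau=\frac2{1-\lambda}\ \text{ in case (a)},\qquad \tau=\frac{2M}{1-\lambda}\ \text{ in case (b)}.
\end{equation}
\item[(E1)] With probability tending to one, $|\nabla\rho(\theta)|\le\Lambda$ for all $\theta$. The bound is understood to be $O_p(1)$, as the dominated convergence argument of LHL requires.
\item[(E2)] $\sqrt n\,R(|\theta-\hat\theta_n|)$ converges in probability to the mean norm of a $N(0,I(\theta_0)^{-1})$ vector. We use only that it is $O_p(1)$.
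\end{description}
Conditions (B1), (C2) and (E2) describe an i.i.d.\ sample of growing size. Under (F2) they therefore also hold, in probability, for $\by_k$ and for its complement.

Three further assumptions of LHL are not used in our proofs. They are identifiability (A0), the moment condition $R(\rho\,\tilde w_k)<\infty$, and their condition (C1), which asks that $\inf_{|\theta-\theta_0|\ge\delta}\min_iL(\theta,y_i)/|L_n(\theta)-L_n(\theta_0)|\cip0$ for each $\delta>0$. Nor do we use independence between workers.

\subsection*{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Let $\mu$ be a finite nonzero measure and $\nu$ a probability measure. Since $\mu(A)/\mu(\Theta)\le1$, this ratio differs from $\mu(A)$ by at most $|\mu(\Theta)-1|$. Hence
\begin{equation}\label{eq:norm}
\Bigl|\frac{\mu(A)}{\mu(\Theta)}-\nu(A)\Bigr|\le|\mu(A)-\nu(A)|+|\mu(\Theta)-\nu(\Theta)| .
\end{equation}
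The choice $\mu(B)=R(\rho1_B)/\rho_0$ and $\nu=R$ gives the second bound.

For the first, assume $V<\infty$ and take $\mu(B)=(T+1)^{-1}\sum_t(v1_B)(\theta_{k,t})$ and $\nu=R_k^*$. Given $\by$, the mean of $\mu(B)$ is $\nu(B)$ by \eqref{eq:target}. For $0\le g\le1$, the lag $t$ autocovariance of $g$ along the chain is at most $\lambda^t$ in case (a) and $M\lambda^t$ in case (b). Summing over lags with $g=v1_B/V$ gives $\Var\mu(B)\le V^2\tau/T$. Now take expectations in \eqref{eq:norm}.
\end{proof}

The autocovariance bound is immediate in case (b). In case (a) it is the standard fact that $P_k$ contracts centered functions in $L^2(\pi_k)$ by the factor $\lambda$ \citep{RR,Baxendale}, and we recall the argument. Let $g$ be bounded and centered, with $\|g\|=1$, and supported on a set where $M$ is bounded. Self-adjointness and repeated use of the Cauchy--Schwarz inequality give $\|P_kg\|^t\le\langle g,P_k^tg\rangle=O(\lambda^t)$ for $t=2,4,8,\dots$. So $\|P_kg\|\le\lambda$, and multiples of such $g$ are dense among the centered functions.

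\begin{proof}[Proof of Proposition~\ref{prop:2}]
All bounds below hold with probability tending to one. Let $\ell=\log\{\tilde w_k/\tilde w_k(\theta_0)\}$, a sum of between $\alpha n$ and $n$ log-likelihood ratios. By (A3)--(A6) and the law of large numbers, there are constants $\delta>0$ and $0<a<b$ such that the eigenvalues of $-\nabla^2\ell/n$ lie in $[a,b]$ on the ball $|\theta-\theta_0|\le\delta$. Also $Z=|\nabla\ell(\theta_0)|^2/(an)$ is $O_p(1)$, since its mean is bounded. On the ball, the linear term in Taylor's formula is at most $Z+a\Delta^2/4$ in absolute value. Hence, with $c=a/4$,
\begin{equation}\label{eq:taylor}
-Z-b\Delta^2\le\ell\le Z-c\Delta^2\qquad\text{on the ball.}
\end{equation}
Off the ball $\Delta^2=n\delta^2$, so by (B1) the upper bound holds on all of $\Theta$ once $c$ is decreased.

The same upper bound applies to the log-likelihood ratio of $\by_k$, which is nonnegative at its maximizer. That maximizer is therefore $\theta_0+O_p(n^{-1/2})$, and (E2) for $\by_k$ gives $s:=\pi_k(\Delta)=O_p(1)$. The set $\{\Delta\le2s\}$ lies in the ball and has $\pi_k$-probability at least $1/2$ by Markov's inequality. So \eqref{eq:taylor} gives $\pi_k(e^\ell)\ge\frac12e^{-Z-4bs^2}$, and
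\[
v=\frac{e^\ell}{\pi_k(e^\ell)}\le2e^{2Z+4bs^2}\,e^{-c\Delta^2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
By (F3) we can choose constants $m_n\to\infty$ so slowly that $\omega_n(m_n)\cip0$ and $m_n<\delta\sqrt n$. Let $h=\Delta\,1\{\Delta>m_n\}$, a nonrandom function. Using (E1) on the ball and $0\le\rho\le1$ off it,
\[
\sqrt n\,|\rho-\rho_0|\le\omega_n(m_n)+(\Lambda+1/\delta)\,h .
\]
It remains to show that $R(h)\cip0$. By \eqref{eq:target} and Proposition~\ref{prop:2}, with probability tending to one,
\[
R(\rho h)\le\pi_k(vh)\le W\sup_{x>m_n}xe^{-cx^2},
\]
so $R(\rho h)\cip0$. To remove the factor $\rho$, note that permuting the observations changes neither their law nor $R$. Averaging over permutations and using \eqref{eq:perm}, we get for every $\varepsilon>0$
\[
\kappa_n\,P\{R(h)>\varepsilon\}
\le E\Bigl[\frac{R(\rho h)}{R(h)}\,1\{R(h)>\varepsilon\}\Bigr]
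\le E\min\Bigl\{1,\frac{R(\rho h)}\varepsilon\Bigr\}\longrightarrow0 .
\]
Since $\liminf\kappa_n\ge\alpha^p$ by (F2), the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:4}]
Applying (B2) and (C2) to $\by$ and $\by_k$ gives $\rho_0^q/\kappa_n\cip1$, so $1/\rho_0=O_p(1)$. Add the two bounds of Proposition~\ref{prop:1}, neither of which depends on $A$. The first is $O_p(T^{-1/2})$ by Proposition~\ref{prop:2} and (F1). The second is $o_p(n^{-1/2})$ by Proposition~\ref{prop:3}. Markov's inequality, conditionally on $\by$, then gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:5}]
Fix $m$. The remainder
\[
\sup_{|t|\le m}\bigl|\sqrt n\,\{J_0(\by_S,\theta_0+t/\sqrt n)-J_0(\by_S,\theta_0)\}-t^\top\nabla J_0(\by_S,\theta_0)\bigr|
\]
tends to zero almost surely and is at most $2m\Lambda_0$ for large $n$. Its mean therefore tends to zero, and its average over $S$ is $o_p(1)$. A $U$-statistic with integrable kernel converges to its mean \citep{Hoeffding}. Applying this to $J_0$ and $\nabla J_0$ at $\theta_0$ gives, uniformly in $|t|\le m$,
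\[
\frac{J(\by,\theta_0+t/\sqrt n)^q}{J(\by,\theta_0)^q}
=1+\frac{t^\top E\nabla J_0(\by_S,\theta_0)}{\sqrt n\,\bar J(\theta_0)}+o_p(n^{-1/2}).
\]
The same expansion holds for $\by_k$. Dividing one by the other gives $\rho(\theta_0+t/\sqrt n)/\rho_0=1+o_p(n^{-1/2})$ uniformly, and (F3) follows because $\rho_0\le1$.
\end{proof}

\end{document}
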